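# Follow-the-Regularized-Leader Can Hide Its Chaos in Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asymmetric two-link routing games with large demand, Follow-the-Regularized-Leader (FoReL) dynamics are Li–Yorke chaotic for every steep regularizer. We ask whether the choice of regularizer can make this chaos unobservable. Call a game *locked* if the learning map has a cycle that avoids its decreasing branch. Under mild regularity assumptions, we prove that at large demand such a cycle attracts almost every trajectory, and that the share of locked games converges as the demand grows. The limit depends only on the order $\rho$ at which the derivative of the regularizer blows up. It is $0$ for the Shannon entropy, lies strictly between $0$ and $1$ for the Tsallis, Rényi and log-barrier regularizers, and equals $1$ exactly when $\rho=\infty$. In the last case the rescaled period has the limiting density $\frac{6}{\pi^2}\frac{t}{e^t-1}$. For $0<\rho<\infty$, in contrast, a positive share of games has an absolutely continuous invariant measure with positive entropy. Finally, for every order, almost every game is locked at arbitrarily large demands.

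## 1. Introduction

We consider a population of agents who choose every day between two parallel roads and learn from the delays they have seen. The game has a unique Nash equilibrium, and learning with small steps finds it. When the learning rate is fixed and the population grows, the Multiplicative Weights Update (MWU) algorithm becomes chaotic [7, 17]. Bielawski, Chotibut, Falniowski, Kosiorowski, Misiurewicz and Piliouras [1] showed that replacing the Shannon entropy by another steep regularizer does not help. Every such FoReL algorithm, in every asymmetric game, is Li–Yorke chaotic and has positive topological entropy once the demand is large.

Both notions of chaos are topological, and they allow all complicated trajectories to lie in a set of measure zero. The bifurcation diagrams in [1] show periodic windows as well as chaotic bands, and the chaos theorem there does not say which of the two prevails.

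The closest earlier result is in [2]. It shows that if the equilibrium is a fixed *rational* number and the demand is large, then almost every MWU trajectory converges to a cycle ordered like a circle rotation. It also covers other maps with negative Schwarzian derivative under suitable tail conditions. Examples of MWU with attracting cycles and with absolutely continuous invariant measures are studied in [3], and [4] removes chaos by letting the agents discount the past. None of these results measures the set of games with a given behavior at a given demand. *Can the regularizer alone make chaos unobservable in most games? Which property of the regularizer decides this?*

**Our model & results.** We identify a game with its equilibrium $b\in(0,1)$ and denote the normalized demand by $a$. The *share* of a set of games is its Lebesgue measure. A regularizer $r$ has order $\rho$ if, roughly, $|r'(x)|$ grows like $x^{-\rho}$ as $x\to0$.

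We first show that in a locked game a single cycle attracts almost every trajectory (Section 4). We do not assume that the map has negative Schwarzian derivative. Our main result is that the share $M(a)$ of locked games converges to a limit $P(\rho)$ depending only on the order (Section 5).

| regularizer | order $\rho$ | limiting share of locked games |
|---|---|---|
| Shannon (MWU) | $0$ | $0$, with $M(a)\sim 6/(\pi^2\log a)$ |
| Tsallis or Rényi, parameter $s\in(0,1)$ | $1-s$ | positive, at most $6(1-s)/\pi^2$ |
| log-barrier | $1$ | between $0.23$ and $0.5$ |
| $x^{-s}+(1-x)^{-s}$, $s>0$ | $1+s$ | less than $1$, tends to $1$ as $s\to\infty$ |
| $e^{1/x}+e^{1/(1-x)}$ | $\infty$ | $1$ |

Thus one fixed regularizer confines the chaos of [1] to a null set of initial conditions in all but a vanishing share of games. No regularizer of finite positive order does so, because chaos then remains observable in a positive share of games (Section 6). Lastly, almost every fixed game is locked for an unbounded set of demands, even under MWU (Section 7).

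The change of coordinates in Section 3, and the observation that a rotation-like cycle attracts both critical points, follow [2]. Flattening a decreasing branch is a standard device for circle maps [5], and the resulting maps are of the kind studied by Keener [12]. For the contracted rotation $y\mapsto\lambda y+b \bmod 1$, the parameters with rotation number $p/q$ form an interval of length $(1-\lambda)^2\lambda^{q-1}/(1-\lambda^q)$, and these lengths add up to one [6, 8]. Our density for the period is the limit of this formula as $\lambda\to1$. We prove that FoReL of infinite order obeys the same law, although its map is continuous and has a strongly expanding branch.

## 2. Model

We use the model of [1]. A continuum of agents of total mass $N$ is split between two links. If a fraction $x$ takes the first link, the costs of the links are $(1-b)Nx$ and $bN(1-x)$, so the Nash equilibrium is $x=b$.

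A *regularizer* is a function $r\in C^\infty(0,1)$ with $r(1-x)=r(x)$, $r''>0$ and $r'(0^+)=-\infty$. The last condition is called steepness. The function $\Psi=-r'$ is a decreasing diffeomorphism of $(0,1)$ onto $\mathbb R$. With learning rate $\varepsilon$ and $a=N\varepsilon$, FoReL chooses $x_{n+1}$ to minimize $r(x)+ax\sum_{j\le n}(x_j-b)$. This gives the map
$$f_{a,b}(x)=\Psi^{-1}\big(\Psi(x)+a(x-b)\big).$$

**Definition 2.1.** A regularizer is *regular*, of *order* $\rho\in[0,\infty]$, if:

- (R1) $\Psi'\Psi'''\le3(\Psi'')^2$ near $0$;
- (R2) $\Psi\Psi''/(\Psi')^2\to\beta:=1+1/\rho\in[1,\infty]$ as $x\to0$;
- (R3) in the case $0<\rho<\infty$, we have $\Psi(\eta x)/\Psi(\eta)\to x^{-\rho}$ as $\eta\to0$, with all derivatives, locally uniformly in $x>0$.

These conditions concern only the behavior at the boundary, and all regularizers in the table satisfy them (Appendix A). Condition (R3) is used only in Section 6. From now on $r$ is regular and $a$ exceeds a threshold that depends only on $r$.

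**Definition 2.2.** An *outer cycle* is a periodic orbit in $(0,1)$, of period at least two, on which $f_{a,b}'>0$. The game $b$ is *locked* at demand $a$ if $f_{a,b}$ has an outer cycle. It is *stochastic* if $f_{a,b}$ has an ergodic absolutely continuous invariant probability measure with positive entropy. We write $M(a)$ for the share of locked games.

## 3. The dynamics in dual coordinates

Let $\tau=\Psi^{-1}$ and $h=-\tau'$. Then $\tau(-u)=1-\tau(u)$, and $h$ is an even positive probability density. The increasing change of variable $y=-\Psi(x)/a$ turns $f_{a,b}$ into
$$F_b(y)=y+b-\tau(-ay),\qquad F_b'=1-k,\qquad k(y)=ah(ay).\tag{1}$$

Condition (R1) says that $h$ is convex on some half-line $[u_0,\infty)$. Being integrable, $h$ is strictly decreasing there, and $uh(u)\to0$. At $u=\Psi(x)$ we have $uh(u)=\Psi/|\Psi'|$, whose derivative in $x$ is $\Psi\Psi''/(\Psi')^2-1$. So (R2) and l'Hôpital's rule give
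$$-\frac{uh'(u)}{h(u)}\to\beta,\qquad-\frac{u\tau'(u)}{\tau(u)}=\frac{\Psi(x)}{x|\Psi'(x)|}\to\frac1\rho\qquad(u\to\infty).\tag{2}$$

For large $a$ there is a unique $c>0$ with $k(c)=1$. The map $F_b$ decreases on $H=(-c,c)$ and has derivative in $(0,1)$ outside $[-c,c]$. Put $\xi=\tau(ac)=\int_c^\infty k$, which is the left critical point of $f_{a,b}$. Then $|\Psi'(\xi)|=a$ and $c=\Psi(\xi)/|\Psi'(\xi)|$. Hence, as $a\to\infty$,
$$c\to0,\qquad\xi\to0,\qquad ac\to\infty,\qquad\xi/c\to\rho.\tag{3}$$

Define
$$K(y)=\int_0^y\min(1,k),\qquad G(y)=y-K(y),\qquad\gamma=2K(\infty)=2(c+\xi)<1.$$
The function $G$ is odd, vanishes on $H$, and satisfies $0\le G'<1$. Outside $H$ the map $F_b$ agrees with the flattened map
$$\widehat F_b(y)=G(y)+b-\gamma/2-(1-\gamma)\mathbf 1_{y>0},\qquad y\ne0.$$
A cycle of $\widehat F_b$ has *type* $p/q$ if it has $q\ge2$ points, of which $p$ are positive.

**Lemma 3.1.** *All cycles of $\widehat F_b$ of period at least two have the same type $p/q$, with $0<p<q$ coprime. If such a cycle is written as $y_{p-q}<\dots<y_{-1}<0<y_0<\dots<y_{p-1}$, then $\widehat F_b(y_m)=y_{m+p}$, with indices modulo $q$.*

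*Proof.* Enumerate any finite union of such cycles in this way. The map permutes this set without fixed points and preserves order on each half-line. So the set meets both half-lines, $\widehat F_b(y_{-1})=y_{p-1}$, and $\widehat F_b(y_0)=y_{p-q}$. The function $X(y)=y-\widehat F_b(y)$ is increasing, so
$$\widehat F_b(y_{p-q})-\widehat F_b(y_{p-1})=(y_0-y_{-1})+\big[X(y_{p-1})-X(y_0)\big]+\big[X(y_{-1})-X(y_{p-q})\big]>0.$$
Thus the images of the positive points lie below those of the negative points, and the permutation is $m\mapsto m+p$. With $d=\gcd(p,q)$, each of its cycles has $q/d$ points, of which $p/d$ are positive. ∎

Fix a reduced fraction $p/q\in(0,1)$, and represent residues modulo $q$ by $p-q\le m\le p-1$. A *configuration* with parameter $b$ is any real solution of
$$y_{m+p}=G(y_m)+b-\gamma/2-(1-\gamma)\mathbf 1_{m\ge0}.\tag{4}$$
Summing these equations gives
$$qb=q\gamma/2+(1-\gamma)p+\sum_mK(y_m).\tag{5}$$
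In particular $0<b<1$ and $|b-p/q|<\gamma$. With cyclic indices, put
$$\ell_m=y_m-y_{m-1}+(1-\gamma)\mathbf 1_{m\equiv p},\qquad d_m=K(y_m)-K(y_{m-1}).$$
Subtracting neighboring equations in (4), we get
$$\ell_{m+p}=\ell_m-d_m,\qquad\sum_m\ell_m=1-\gamma,\qquad\sum_md_m=0.\tag{6}$$

**Lemma 3.2.** *Prescribing any one coordinate determines a unique configuration and parameter. All coordinates are strictly increasing continuous functions of the parameter. Every configuration satisfies $y_{p-q}\le\dots\le y_{p-1}$ and*
$$\ell_{2p}\ge\ell_{3p}\ge\dots\ge\ell_{qp}=\ell_0\ge\ell_p=G(y_0)-G(y_{-1})\ge\max(0,1/q-\gamma).\tag{7}$$

*Proof.* Composing the $q$ steps of (4), starting from index $m$, gives an equation $y_m=\Pi(y_m,b)$ with $0\le\partial_y\Pi<1$ and $1\le\partial_b\Pi\le q$. It has exactly one solution $b$ for each $y_m$, and
$$\frac{db}{dy_m}=\frac{1-\partial_y\Pi}{\partial_b\Pi}>0.\tag{8}$$

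For $m\not\equiv p$, the number $\ell_{m+p}=G(y_m)-G(y_{m-1})$ is $\ell_m$ times a factor in $[0,1]$. Since $\sum\ell_m>0$, the sequence $\ell_{2p},\ell_{3p},\dots,\ell_0,\ell_p$ is nonnegative and nonincreasing. Finally $\ell_{2p}-\ell_p=-d_p<\gamma$, so $1-\gamma\le q\ell_p+(q-1)\gamma$. ∎

Let $y^-$ be the configuration with $y_0^-=c$, and let $y^+$ be the one with $y_{-1}^+=-c$. Denote their parameters by $b^-$ and $b^+$. The *tongue* of $p/q$ is the possibly empty interval $J_{p/q}=\{b:b^-<b<b^+\}$. By (5),
$$q(b^+-b^-)=\sum_m\big(K(y_m^+)-K(y_m^-)\big).\tag{9}$$

**Proposition 3.3.**

1. *The game $b$ has an outer cycle of type $p/q$ if and only if $b\in J_{p/q}$, and it has at most one outer cycle. The intervals $(b^--c/q,\,b^++c/q)$ around the nonempty tongues are disjoint subsets of $(0,1)$.*
2. *If $J_{p/q}\neq\emptyset$, then $q<1/(2c)$, the intervals $[y_m^-,y_m^+]$ are disjoint, and $q|J_{p/q}|\le2\xi$.*
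3. *If $q<1/\gamma$, then $J_{p/q}\ne\emptyset$. More precisely, define $Y\ge c+1/q-\gamma$ by $G(Y)=1/q-\gamma$. Then $y_0^+\ge Y$, $y_{-1}^-\le-Y$, and $q|J_{p/q}|\ge2\int_c^Yk$.*

*Proof.* (1) By the two lemmas, the cycles of $\widehat F_b$ of type $p/q$ are exactly the configurations with $y_{-1}<0<y_0$. The outer cycles are those with $y_{-1}<-c$ and $y_0>c$, which means $b\in J_{p/q}$. Uniqueness follows from the same lemmas.

Suppose the tongue is nonempty, and lower $y_0$ from $c$ to $0$. Then $y_{-1}$ stays negative and $\partial_y\Pi=0$ in (8), so $b$ decreases by at least $c/q$. The other end is symmetric. Hence $\widehat F_b$ has a cycle of type $p/q$ throughout the enlarged interval, and Lemma 3.1 gives disjointness.

(2) For $b\in J_{p/q}$ we have $\ell_0>2c$. So (7) gives $1-\gamma>2c(q-1)$, and therefore $2cq<1$. Next, for $m\not\equiv0,p$,
$$y_{m+p}^--y_{m+p-1}^+=G(y_m^-)-G(y_{m-1}^+)-(b^+-b^-).$$
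If the left side is positive, then $y_m^->y_{m-1}^+$. Starting from $y_0^->y_{-1}^+$ and going backwards, we obtain this inequality for all $m\not\equiv p$. The intervals $[y_m^-,y_m^+]$ are thus disjoint and avoid $H$, so (9) is at most $2\xi$.

(3) Apply (7) to $y^+$ and $y^-$. This gives $y_0^+\ge Y>c$, so $b^+>b^-$, and it gives $y_{-1}^-\le-Y$. Now keep only the terms $m=0$ and $m=-1$ in (9). ∎

## 4. Locked games: the cycle attracts almost every trajectory

For an interval $A=(s,t)$, let $\mu_A(y)=\frac1{y-s}+\frac1{t-y}$ be the density of its Poincaré metric. Note that $A\subset A'$ implies $\mu_A\ge\mu_{A'}$. In this section $F=F_b$.

**Lemma 4.1.** *We have $|F'|\cdot\mu_{F(H)}\circ F>\mu_H$ on $H$. Moreover, $F'\cdot\mu_{F(A)}\circ F\ge\mu_A$ on every bounded interval $A$ disjoint from $[-c,c]$.*

*Proof.* For the first claim we may assume $0\le y<c$, by symmetry. If $ay\ge u_0$, then $|F'|=k-1$ is convex on $[y,c]$ and vanishes at $c$. Hence $F(y)-F(c)\le\frac12(c-y)|F'(y)|$, and
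$$|F'(y)|\,\mu_{F(H)}(F(y))>\frac{|F'(y)|}{F(y)-F(c)}\ge\frac2{c-y}\ge\mu_H(y).$$
If $ay<u_0$, then $|F'(y)|\ge a\min_{[0,u_0]}h-1$. Also $\mu_{F(H)}>4$, because $|F(H)|<1$. On the other hand, $\mu_H(y)\le2a/(ac-u_0)=o(a)$ by (3).

Outside $[-c,c]$ we have $F'>0\ge F'''$, so the Schwarzian derivative is nonpositive there. The second claim is the standard expansion of cross-ratios by such maps [15, Section IV.1]. ∎

**Theorem 4.2.** *In a locked game the outer cycle is attracting, and it attracts Lebesgue almost every point of $(0,1)$.*

*Proof.* Let $(y_m)$ be the outer cycle. It is attracting because $0<F'<1$ on it. The map $F$ is increasing on each $[y_m^-,y_m]$ and sends it into $[y_{m+p}^-,y_{m+p}]$. So $F^q$ is a contraction of $[c,y_0]$, and this interval lies in the basin of the cycle. So does $[y_{-1},-c]$, and so do the images $[F(c),y_{p-q}]$ and $[y_{p-1},F(-c)]$.

Put $A_m=(y_{m-1},y_m)$ for $m\not\equiv p$. For $m\ne0$, an increasing branch maps $A_m$ onto $A_{m+p}$. Thus each $A_m$ is carried onto $A_0\supset H$ by finitely many increasing branches.

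Take $y\in H$ outside the basin. Then $F(y)$ belongs to some $A_m\subset F(H)$. Following $A_m$ to $A_0$, we reach a point $y'=F^n(y)\in A_0$. It is outside the basin, so $y'\in H$. By Lemma 4.1,
$$|(F^n)'(y)|\,\mu_{A_0}(y')\ge|F'(y)|\,\mu_{A_m}(F(y))\ge|F'(y)|\,\mu_{F(H)}(F(y))>\mu_H(y)\ge\mu_{A_0}(y).$$

The only fixed point of $F$ lies in $H$, since $F(-c)>-c$ and $F(c)<c$. By Proposition 3.3(1), every periodic orbit other than the outer cycle therefore meets $H$. Multiplying the last inequality along such an orbit shows that its multiplier exceeds $1$ in absolute value.

All trajectories enter a compact invariant interval $I$ [1, Lemma 3.2]. The points of $I$ outside the basin form a compact forward invariant set without critical points, in which all periodic orbits are hyperbolic repelling. For a $C^2$ interval map, such a set is hyperbolic and has measure zero (Mañé [14]; see [15, Chapter III]). Preimages of null sets under $F$ are null, and the theorem follows. ∎

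The chaos is still present in these games. If $q\ge3$, the coverings $\overline H\to\overline H\to\overline{A_{-p}}\to\overline H$ produce an orbit of period three. Nevertheless, agents who start from a random split converge with probability one to the same periodic traffic pattern.

## 5. The share of locked games for large $a$

Put $\Gamma=2K(1)$, so that $2c<\Gamma<\gamma$.

**Theorem 5.1.** *There is a function $P\colon[0,\infty]\to[0,1]$ such that $M(a)\to P(\rho)$ as $a\to\infty$ for every regular regularizer of order $\rho$. Moreover:*

1. *If $\rho=0$, then $M(a)\sim\frac6{\pi^2}\frac\xi c$. In particular $P(0)=0$.*
2. *If $0<\rho<\infty$, then*
$$\frac{12\rho}{\pi^2}\int_0^1\frac{dv}{1+v^{-\rho}+\rho(1+v)}\le P(\rho)\le\min\Big(\frac{6\rho}{\pi^2},\frac\rho{1+\rho}\Big).$$
3. *We have $P(\infty)=1=\lim_{\rho\to\infty}P(\rho)$. If $\rho=\infty$, then for every $t_1>0$ the share of games locked with period at most $t_1/\Gamma$ tends to*
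$$\frac6{\pi^2}\int_0^{t_1}\frac{t\,dt}{e^t-1}.$$

For MWU we have $\xi\sim1/a$ and $c\sim(\log a)/a$, so $M(a)\sim6/(\pi^2\log a)$. For the log-barrier the lower bound is $\frac{12}{\pi^2}(\log2-\frac12)>0.23$.

### 5.1. Upper bounds and order zero

Euler's function satisfies $\sum_{q\le n}\varphi(q)/q\sim6n/\pi^2$. So Proposition 3.3(2) gives $M(a)\le(6/\pi^2+o(1))\,\xi/c$.

Let $S$ be the sum of $2c/q$ over the nonempty tongues. Proposition 3.3 gives $M\le(\xi/c)S$ and $M+S\le1$, so $M(a)\le\xi/(c+\xi)$. By (3), these estimates yield the upper bounds in the theorem.

Now let $\rho=0$ and fix $\eta\in(0,1)$. For $q\le(1-\eta)/\gamma$ we have $Y\ge(1+2\eta)c$ in Proposition 3.3(3). By (2),
$$q|J_{p/q}|\ge2\big(\tau(ac)-\tau((1+2\eta)ac)\big)=(2-o(1))\,\xi.$$
Since $\gamma\sim2c$, summing and then letting $\eta\to0$ proves part (1).

### 5.2. The spacing of a cycle

Let $\theta=\bar p/q\in(0,1)$, where $p\bar p\equiv1\pmod q$, and let $\{\cdot\}$ denote the fractional part. If $m\equiv jp$ with $0\le j<q$, then $\{m\theta\}=j/q$. So $\{m\theta\}$ is the time, as a fraction of the period, at which the cycle visits $y_m$.

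Let $D_n(\theta)$ be the supremum, over arcs $I$ of the circle, of $\big|\#\{1\le j\le n:j\theta\in I\}-n|I|\big|$. It is subadditive in $n$, at most $n$, and continuous in $\theta$. It is $o(n)$ for irrational $\theta$. For almost every $\theta$ it is $O(n^\eta)$ for all $\eta>0$ [13, Chapter 2], and we call such $\theta$ *typical*.

By subadditivity, if $\theta$ tends to an irrational limit, then for every $\eta>0$ there is $n_0$ such that eventually
$$D_n(\theta)\le\eta n+n_0\quad\text{for all }n.\tag{10}$$

**Lemma 5.2.** *Both configurations $y=y^\pm$ satisfy $|y_m|<1$, $\ell_m\le1/q+\Gamma$, and*
$$\ell_m=\frac{1-\gamma}q-\sum_nd_n\{(n-m)\theta\},\tag{11}$$
$$\Big|y_m-\frac{(1-\gamma)m}q\Big|\le\frac1q+2\Gamma\big(1+D_{|m|}(\theta)\big).\tag{12}$$

*Proof.* The configuration has diameter at most $1-\gamma$ and contains $c$ or $-c$, so $|y_m|<1$. Hence $\sum|d_n|=2|d_p|\le2\Gamma$, and (7) gives the bound on $\ell_m$.

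Replacing $m$ by $m+p$ changes $\{(n-m)\theta\}$ by $\mathbf 1_{n\equiv m}-1/q$. So the right side of (11) satisfies the first two equations of (6), and these determine $\ell$.

Finally, a sum of $\{(n-j)\theta\}-\frac12$ over $|m|$ consecutive values of $j$ is at most $D_{|m|}(\theta)$ in absolute value. Summing (11) and using $|y_0|\le c+\ell_0$ gives (12). ∎

We will add up the tongues as follows. Let $\sigma\to0$ along a sequence, and fix $t_1>0$. Give the weight $\sigma/q$ to each reduced $p/q\in(0,1)$ with $\sigma q\le t_1$. The total weight tends to $6t_1/\pi^2$. The map $p\mapsto\bar p$ permutes the reduced residues, and primitive lattice points have constant asymptotic density. Hence, for a random fraction drawn with these weights, $(\sigma q,\theta)$ converges in law to a uniform point of $(0,t_1)\times(0,1)$. By Skorokhod's representation we may assume that it converges almost surely. Moreover,
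$$\sum_{\sigma q\le t_1}|J_{p/q}|=\Big(\frac{6t_1}{\pi^2}+o(1)\Big)\,\mathbb E\,\frac{q|J_{p/q}|}\sigma.\tag{13}$$

### 5.3. Finite positive order

**Proposition 5.3.** *Let $0<\rho<\infty$ and $T>0$, and let $\theta_*$ be typical. If $a\to\infty$, $cq\to T$ and $\theta\to\theta_*$, then $q|J_{p/q}|/c$ tends to a limit $W_\rho(T,\theta_*)$ that depends only on $\rho$, $T$ and $\theta_*$.*

*Proof.* The number $\theta$ is within $1/q$ of a fraction with denominator $p$, and of one with denominator $q-p$. Since $\theta_*$ is irrational, both $p$ and $q-p$ tend to infinity. By (2) and (3),
$$\frac{K(cz)}c\to K_*(z):=\int_0^z\min(1,|s|^{-\beta})\,ds,\qquad\frac{K(\infty)}c\to1+\rho=K_*(\infty).$$

Fix $0<\eta<\min(1,\beta-1)$. By (12), along a subsequence, $y_m^-/c\to z_m$ for all $m\in\mathbb Z$, where $z_0=1$ and $z_m=m/T+O(|m|^\eta)$ as $|m|\to\infty$.

The terms $d_n$ with $|n|>L$ and $n\not\equiv p$ add up to at most $\gamma-K(y_L^-)+K(y_{-L-1}^-)$. For large $L$ this is eventually an arbitrarily small multiple of $c$. In particular $-d_p/c\to2+2\rho$. Also $\{(p-m)\theta\}=\{1/q-m\theta\}\to\{-m\theta_*\}$. So (11) passes to the limit:
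$$z_m-z_{m-1}=\frac1T+(2+2\rho)\{-m\theta_*\}-\sum_{n\in\mathbb Z}\big(K_*(z_n)-K_*(z_{n-1})\big)\{(n-m)\theta_*\}.\tag{14}$$

We claim that (14) has only one solution with this normalization and growth. Let $z'$ be another one. Put $w_m=z_m-z_m'$ and write $K_*(z_m)-K_*(z_m')=\kappa_mw_m$, where $0\le\kappa_m\le1$ and $\kappa_m=O(|m|^{-\beta})$. Both $\sum\kappa_m$ and $\omega=\sum\kappa_mw_m$ converge absolutely.

Subtracting the two copies of (14) shows that $w_m+\sum_n\kappa_nw_n\{(n-m)\theta_*\}$ does not depend on $m$. Put $t_n=\{n\theta_*\}$, so that $\{t_n-t_m\}=t_n-t_m+\mathbf 1_{t_n<t_m}$. Since $w_0=0$, we get $w_m=w(t_m)$, where $w(t)=\omega t-\sum_{t_n<t}\kappa_nw_n$. This bounded function on $[0,1]$ satisfies
$$w(t)=\omega t-\sum_{t_n<t}\kappa_nw(t_n),\qquad w(1)=0.$$
The first equation has at most one bounded solution. Indeed, $j$ iterations of its homogeneous version bound a solution by its supremum times $(\sum\kappa_n)^j/j!$. Substitution shows that the solution is
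$$w(t)=\omega\int_0^t\prod_{s<t_n<t}(1-\kappa_n)\,ds.$$
For $t=1$ the integrand is nonnegative and tends to $1$ as $s\to1$. So $w(1)=0$ forces $\omega=0$, and $w\equiv0$. This proves the claim.

Thus $y_m^-/c$ converges along the whole sequence, to a limit $z_m^-$ determined by $\rho,T,\theta_*$. The same proof, with $w_{-1}=0$ and $t_n=\{(n+1)\theta_*\}$, gives $y_m^+/c\to z_m^+$. Set
$$W_\rho(T,\theta_*)=\sum_m\max\big(0,K_*(z_m^+)-K_*(z_m^-)\big).$$
Along a subsequence of nonempty tongues, the intervals $[y_m^-,y_m^+]$ are disjoint. The tails of (9) are then bounded as above, and $q|J_{p/q}|/c\to W_\rho$. If there is a subsequence of empty tongues, then $z^+\le z^-$ and $W_\rho=0$, so the conclusion holds there too. ∎

*Proof of Theorem 5.1(2).* Use (13) with $\sigma=c$ and $t_1=1/2$. By Proposition 3.3(2) and bounded convergence,
$$M(a)\to P(\rho):=\frac6{\pi^2}\int_0^{1/2}\!\!\int_0^1W_\rho(T,\theta)\,d\theta\,dT.$$
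For $T<1/(2+2\rho)$, Proposition 3.3(3) gives $W_\rho\ge2\rho(1-v)$. Here $v=\lim(Y/c)^{-1/\rho}\in(0,1)$ is determined by
$$1/T=1+v^{-\rho}+\rho(1+v).$$
Integration by parts gives $\int(1-v)\,dT=\int_0^1T\,dv$, and the lower bound follows. ∎

### 5.4. Infinite order

Here we allow the regularizer to vary with $a$, and assume only that
$$\gamma\to0,\qquad\sup_{y\ge c}\Big|1+\frac{yk'(y)}{k(y)}\Big|\to0.\tag{15}$$
By (2), this holds for a fixed regularizer of infinite order.

For fixed $L>1$, (15) gives $\Gamma\ge\int_c^{Lc}k\sim c\log L$ and $\Gamma\ge\int_{1/L}^1k\sim k(1)\log L$. As $L$ is arbitrary, $c$ and $k(1)$ are $o(\Gamma)$. Also $k(y)\le\sqrt{c/y}$ for $y\ge c$, so $K(y)\le2\sqrt{cy}$. Therefore, for every fixed $L>1$,
$$c=o(\Gamma),\qquad K(L\Gamma)=o(\Gamma),\qquad K(1)-K(1/L)=o(\Gamma).\tag{16}$$

In words, almost all contraction happens at intermediate distances from $0$. A long cycle makes many visits there, and they are evenly spread in time. This makes it behave like a cycle of a contracted rotation.

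**Proposition 5.4.** *Assume (15). Let $q\Gamma\to t\in(0,\infty)$, let $\theta$ tend to an irrational number, and let $p/q$ stay in a compact subset of $(0,1)$. Then*
$$\frac{q|J_{p/q}|}\Gamma\to\frac t{e^t-1}.$$

*Proof.* Put $\nu_0=0$, and $\nu_m=k(m/q)$ for the other indices $p-q\le m\le p-1$. These numbers decrease with $|m|\ge1$ and are at most $\sqrt{cq}\to0$. Comparing the sum with an integral and using (16), we get $\sum_m\nu_m\to t$.

Summation by parts and (10), applied separately to $m>0$ and $m<0$, show that $\sum_{m\theta\in I}\nu_m\to t|I|$ uniformly over arcs $I$. Consequently, uniformly in $0\le i\le i'\le q$,
$$\prod_{i\le j<i'}(1-\nu_{jp})=e^{-t(i'-i)/q}+o(1).\tag{17}$$

We claim that for the configuration $y^+$,
$$\sum_{m\not\equiv p}|d_m-\nu_m\ell_m|=o(\Gamma).\tag{18}$$
By Lemma 5.2, $\ell_m=O(\Gamma)$ uniformly in $m$. Given $\eta>0$, by (10) and (12) there is $L$ such that eventually the points $y_m^\pm$ and $y_{m-1}^\pm$ equal $(1+O(\eta))\,m/q$ for $|m|>L$. By (15), $K'=(1+O(\eta))\nu_m$ between these points. So the indices $|m|>L$ contribute $O(\eta\Gamma)$. For $|m|\le L$ the points are $O(\Gamma)$, so each term is $o(\Gamma)$ by (16). This proves (18).

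Now iterate (6) from the index $2p$ to the index $(q+1)p$. By (17) and (18),
$$\ell_p=e^{-t}\ell_{2p}+o(\Gamma).$$
By (12), the extreme points of the configuration stay away from $0$. So (16) gives
$$\ell_{2p}-\ell_p=K(y_{p-1}^+)-K(y_{p-q}^+)=\Gamma+o(\Gamma).$$
Hence $G(y_0^+)=\ell_p\sim\Gamma/(e^t-1)$. In particular $y_0^+>c$, and the tongue is nonempty.

Put $B_m=y_m^+-y_m^-$. By (16), $B_0=y_0^+-c\sim\Gamma/(e^t-1)$. By Proposition 3.3(2) and Lemma 5.2, $B_m=O(\Gamma)$ uniformly. Subtract the equations (4) for $y^+$ and $y^-$, and argue as for (18). This gives
$$B_{m+p}=(1-\nu_m)B_m+|J_{p/q}|+e_m,\qquad\sum_m|e_m|=o(\Gamma).$$
Going once around the cycle and using (17),
$$B_0=e^{-t}B_0+q|J_{p/q}|\Big(\frac{1-e^{-t}}t+o(1)\Big)+o(\Gamma).$$
Thus $q|J_{p/q}|=tB_0+o(\Gamma)$. ∎

*Proof of Theorem 5.1(3).* Assume (15), and use (13) with $\sigma=\Gamma$. By (9), Proposition 3.3(2) and $|y_m^\pm|<1$, we have $q|J_{p/q}|\le\Gamma$. The fractions outside $[\eta,1-\eta]$ have total weight at most $2\eta t_1$, and Proposition 5.4 applies to the others. By bounded convergence, and then letting $\eta\to0$,
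$$\sum_{q\Gamma\le t_1}|J_{p/q}|\to\frac6{\pi^2}\int_0^{t_1}\frac{t\,dt}{e^t-1}.$$
The tongues are disjoint subsets of $(0,1)$, and $\int_0^\infty\frac{t\,dt}{e^t-1}=\frac{\pi^2}6$. Hence $M(a)\to1$.

Finally, let $\rho_j\to\infty$, and take the power barrier of order $\rho_j$ from Appendix A. Choose $a_j$ so large that $\gamma$, $|M(a_j)-P(\rho_j)|$ and $\sup_{y\ge c}|1+1/\rho_j+yk'/k|$ are all below $1/j$. This sequence satisfies (15), so $P(\rho_j)\to1$. ∎

**Corollary 5.5.** *For $r(x)=e^{1/x}+e^{1/(1-x)}$, outside a set of games whose share tends to $0$ as $a\to\infty$, the FoReL map is Li–Yorke chaotic and yet almost every trajectory converges to one and the same cycle.*

## 6. Observable chaos for finite order

A game that is not locked may still have an attracting cycle of another kind. We now show that such cycles cannot account for all the remaining games.

**Theorem 6.1.** *If $0<\rho<\infty$, there is $\eta>0$ such that, for all large $a$, the stochastic games contain a set of measure $\eta$.*

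A unimodal map is *Collet–Eckmann* if the derivatives of its iterates at the critical value grow exponentially. We use two known results.

- **Nowicki and van Strien [16].** A $C^3$ unimodal Collet–Eckmann map with negative Schwarzian derivative and a nondegenerate critical point has an ergodic absolutely continuous invariant probability measure with positive entropy.
- **Gao and Shen [9]**, extending Jakobson's theorem [11]. Let $g_\lambda$ be a smooth family of interval maps. Suppose that $g_{\lambda_*}$ has a single critical point $\zeta_0$, interior and nondegenerate, and no attracting or neutral cycles. Put $\zeta_j=g_{\lambda_*}^j(\zeta_0)$ and $\Lambda_j=(g_{\lambda_*}^j)'(\zeta_1)$. If $\sum|\Lambda_j|^{-1}<\infty$ and $\sum_{j\ge0}\partial_\lambda g_{\lambda_*}(\zeta_j)/\Lambda_j\ne0$, then $\lambda_*$ is a Lebesgue density point of Collet–Eckmann parameters.

We need the following uniform version, which is a standard consequence.

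**Lemma 6.2.** *There are $\eta_0>0$ and a $C^\infty$-open neighborhood $\mathcal U$ of $g(\zeta,\lambda)=\zeta^2+\lambda$ on $[-2,2]\times[-1.6,-1.5]$ such that every family in $\mathcal U$ is stochastic on a parameter set of measure at least $\eta_0$.*

*Proof.* Families close to $g$ preserve $[-1.8,1.8]$ and consist of unimodal maps with negative Schwarzian derivative and a nondegenerate critical point. So it suffices to count Collet–Eckmann parameters.

Let $\lambda_*\approx-1.5437$ be the real root of $\lambda^3+2\lambda^2+2\lambda+2$. Then $\zeta_2\approx0.8393$, and $\zeta_3=-\zeta_2$ is a repelling fixed point. All cycles are therefore repelling, $\sum|\Lambda_j|^{-1}<\infty$, and
$$\sum_j\frac1{\Lambda_j}=1+\frac1{2\lambda_*}\Big(1+\frac1{1+2\zeta_2}\Big)>0.$$

Suppose the lemma fails. For large $j$, take bump functions $\chi_j(\lambda)$ with disjoint supports not containing $\lambda_*$, where $\chi_j=1$ on $\lambda_*+2^{-j}[1,\frac32]$. Choose families $g_j$ with $\|\chi_j(g_j-g)\|_{C^j}<2^{-j}$ whose Collet–Eckmann parameters have measure less than $4^{-j}$. The smooth family $g+\sum_j\chi_j(g_j-g)$ satisfies the hypotheses of Gao and Shen at $\lambda_*$, but not their conclusion. ∎

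*Proof of Theorem 6.1.* Put
$$Q(z)=\int_1^z(1-s^{-\beta})\,ds=z-1-\rho+\rho z^{-1/\rho},\qquad\Theta_v(z)=v+Q(z)\qquad(z>0).$$

*Step 1: the return map next to a tongue.* Let $b=b^--(1-v)c/q$ with $0\le v\le1$. We claim that, as $a\to\infty$ and $cq\to0$,
$$F_b^q(cz)/c\to\Theta_v(z)\tag{19}$$
with all derivatives in $(z,v)$, locally uniformly in $z>0$.

By (R3), $h(uz)/h(u)\to z^{-\beta}$ with all derivatives as $u\to\infty$. So $k(cz)\to z^{-\beta}$ in the same sense, and $u^jh^{(j)}(u)=O(h(u))$. Fix $\beta'\in(1,\beta)$. By (2), the function $z\mapsto k(cz)$ and each of its derivatives are $O(|z|^{-\beta'})$ for $|z|\ge1$, uniformly in $a$.

Once $q\gamma\le1/2$, Proposition 3.3(3) and (7) show that $y^-$ is an orbit of $F_{b^-}$ with $|y_m^-|\ge|m|/(2q)$. In the local coordinates $w=(y-y_m^-)/c$, the step of $F_b$ from index $m$ to index $m+p$ is
$$w\mapsto w-\int_0^wk(y_m^-+cs)\,ds-\frac{1-v}q.$$
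For $m=0$, the first two terms together tend to $Q(1+w)$. For $m\ne0$, the $C^j$ norms of the integrals on a bounded set add up to $O((cq)^{\beta'})\to0$. The $q$ constants add up to $v-1$. Composing the steps gives (19).

*Step 2: a quadratic family inside $\Theta$.* Let $U\colon(0,\infty)\to(1,\infty)$ and $V\colon(0,\infty)\to(0,1)$ be the inverse branches of $Q$. For $w\ge1/2$ we have $w+1\le U(w)\le w+1+\rho$, and the positive function $U'-1$ and all its derivatives are $O(w^{-\beta})$. Also $V(w)\asymp w^{-\rho}$, $|V'(w)|\asymp w^{-1-\rho}$ and $V^{(j)}(w)=O(w^{-j-\rho})$.

For $|z-1|\le\frac14$ and $0\le v\le\frac14$, define
$$w_0=z-v,\qquad w_{i+1}=U(w_i)-v,\qquad E_n(z,v)=V(w_n).$$
Then $\Theta_v^{n+1}(E_n(z,v))=z$ and $w_i\asymp i+1$. Since $\sum i^{-\beta}<\infty$, the chain rule shows that each derivative of $w_n$ of positive order in the variables $(z,nv)$ is bounded uniformly in $n$, and that $\partial_zw_n\ge1$. So all such derivatives of $E_n$ are $O(n^{-1-\rho})$, and $|\partial_zE_n|\asymp n^{-1-\rho}$.

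For large $n$, the intermediate value theorem gives $v_n\asymp n^{-\rho}$ with $E_n(1,v_n)=v_n$. Put $\delta=\frac2\beta\partial_zE_n(1,v_n)$ and $v=v_n+\frac\beta2\delta^2\lambda$. Since $Q''(1)=\beta$ and $n\delta\to0$,
$$\Theta_v(1+\delta\zeta)=v_n+\tfrac\beta2\delta^2\big(\zeta^2+\lambda+o(1)\big),\qquad E_n(1+\delta\zeta,v)=v_n+\tfrac\beta2\delta^2\big(\zeta+o(1)\big),$$
with all derivatives, on bounded sets of $(\zeta,\lambda)$. As $\Theta_v^{n+1}$ inverts $E_n(\cdot,v)$, the map $\Theta_v^{n+2}$ converges in these coordinates to $\zeta^2+\lambda$. Fix $n$ for which it belongs to $\mathcal U$.

*Step 3: counting.* By (19) there is $T_0>0$ such that, for large $a$ and every reduced $p/q$ with $cq\le T_0$, the rescaled family $F_b^{q(n+2)}$ belongs to $\mathcal U$. Averaging its invariant measure over $q(n+2)$ iterates gives an ergodic absolutely continuous invariant measure of $F_b$ with positive entropy. Hence $(b^--c/q,b^-)$ contains stochastic games of measure at least $\eta_0\frac\beta2\delta^2c/q$. These intervals are disjoint by Proposition 3.3(1), and the numbers $c/q$ add up to $6T_0/\pi^2+o(1)$. ∎

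**Corollary 6.3.** *Let $\rho>0$. Almost every trajectory converges to a cycle in all but a vanishing share of games, as $a\to\infty$, if and only if $\rho=\infty$.*

## 7. Almost every game returns to order

We now fix the game and let the demand grow, as in a bifurcation diagram.

**Theorem 7.1.** *For every regular regularizer and almost every $b\in(0,1)$, the set of demands at which $b$ is locked is unbounded.*

*Proof.* It suffices to show that, for each $a_0$, the open set of games locked at some demand $a>a_0$ has full measure. For $\rho=\infty$ this follows from Theorem 5.1.

Let $0<\rho<\infty$. By Proposition 3.3(3), there is $\eta>0$ with $|J_{p/q}|\ge\eta c/q$ for all large $a$ and all $q\le1/(2\gamma)$. The tongue lies within $\gamma\asymp c$ of $p/q$, and reduced fractions are equidistributed. So for every interval $I\subset(0,1)$ and all large $a$, the locked games occupy at least a fixed proportion of $I$, independent of $I$. The Lebesgue density theorem gives the claim.

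Let $\rho=0$. The function $\gamma=\int\min(1/a,h)$ is continuous and decreasing in $a$. For each large $q$, choose $a_q$ with $\gamma=1/(2q)$, and let $\xi_q$ be the corresponding value of $\xi$. The sequence $\xi_q$ is decreasing.

At demand $a=a_q$, the configuration $y^-$ of any reduced $p/q$ is an orbit of $F_{b^-}$. By (7) and Proposition 3.3(3), $|y_{-j}^-|\ge2jc$ for $j\ge1$. By (2), $\tau(2jac)\le\xi_q/(2j)^2$. Summing (1) along the orbit, we obtain
$$qb^--p=-\sum_{m\ge0}\tau(ay_m^-)+\sum_{m<0}\tau(a|y_m^-|)\le-\xi_q+\xi_q\sum_{j\ge1}\frac1{4j^2}<-\frac{\xi_q}2.$$
Symmetrically, $qb^+-p>\xi_q/2$. So $b$ is locked at demand $a_q$ whenever $|qb-p|<\xi_q/2$.

Khintchine's theorem [10, Chapter 2] states that, for a decreasing sequence with $\sum\xi_q=\infty$, almost every $b$ satisfies this inequality for infinitely many reduced $p/q$. It remains to prove the divergence.

When $\xi=x$ is small, $\gamma=2(x+\Psi(x)/|\Psi'(x)|)\le4\Psi(x)/|\Psi'(x)|$. Hence $\xi_q>x$ for all $q_0\le q<|\Psi'(x)|/(8\Psi(x))$, where $q_0$ is a constant. Therefore, for small $x_0>0$,
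$$\sum_q\xi_q\ge\int_0^{x_0}\#\{q:\xi_q>x\}\,dx\ge\int_0^{x_0}\Big(\frac{|\Psi'(x)|}{8\Psi(x)}-q_0\Big)dx=\infty,$$
because $\Psi(0^+)=\infty$. ∎

The divergence in Khintchine's theorem thus comes from steepness, the same assumption under which [1] obtains chaos.

## 8. Conclusion

All steep regularizers produce topological chaos at large demand, but they differ in what the agents experience. For regular regularizers, the limiting share of locked games is determined by a single number, the order of the singularity at the boundary. At infinite order, typical play is asymptotically periodic in all but a vanishing share of games. At finite positive order, which includes the Tsallis, Rényi and log-barrier regularizers, periodic and stochastic games both keep a positive share.

We have not estimated the rate of convergence for $\rho>0$. We do not know the exact value of $P(1)$, whether $P$ is increasing, or whether the share of stochastic games converges for $0<\rho<\infty$.

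## References

1. J. Bielawski, T. Chotibut, F. Falniowski, G. Kosiorowski, M. Misiurewicz, G. Piliouras. Follow-the-Regularized-Leader routes to chaos in routing games. *ICML*, 2021. arXiv:2102.07974.
2. J. Bielawski, T. Chotibut, F. Falniowski, M. Misiurewicz, G. Piliouras. Interval maps mimicking circle rotations. arXiv:2411.01495.
3. J. Bielawski, T. Chotibut, F. Falniowski, M. Misiurewicz, G. Piliouras. Natural invariant measures for chaotic game dynamics: finding order in chaos. arXiv:2607.21805.
4. J. Bielawski, T. Chotibut, F. Falniowski, M. Misiurewicz, G. Piliouras. Memory loss can prevent chaos in games dynamics. *Chaos* 34, 2024.
5. P. Boyland. Bifurcations of circle maps: Arnol'd tongues, bistability and rotation intervals. *Comm. Math. Phys.* 106, 1986.
6. Y. Bugeaud, J.-P. Conze. Calcul de la dynamique de transformations linéaires contractantes mod 1 et arbre de Farey. *Acta Arith.* 88, 1999.
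7. T. Chotibut, F. Falniowski, M. Misiurewicz, G. Piliouras. The route to chaos in routing games: when is Price of Anarchy too optimistic? *NeurIPS*, 2020.
8. E. J. Ding, P. C. Hemmer. Exact treatment of mode locking for a piecewise linear map. *J. Stat. Phys.* 46, 1987.
9. B. Gao, W. Shen. Summability implies Collet–Eckmann almost surely. *Ergodic Theory Dynam. Systems* 34, 2014. arXiv:1111.3720.
10. G. Harman. *Metric Number Theory*. Oxford University Press, 1998.
11. M. Jakobson. Absolutely continuous invariant measures for one-parameter families of one-dimensional maps. *Comm. Math. Phys.* 81, 1981.
12. J. P. Keener. Chaotic behavior in piecewise continuous difference equations. *Trans. Amer. Math. Soc.* 261, 1980.
13. L. Kuipers, H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.
14. R. Mañé. Hyperbolicity, sinks and measure in one dimensional dynamics. *Comm. Math. Phys.* 100, 1985.
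15. W. de Melo, S. van Strien. *One-Dimensional Dynamics*. Springer, 1993.
16. T. Nowicki, S. van Strien. Invariant measures exist under a summability condition for unimodal maps. *Invent. Math.* 105, 1991.
17. G. Palaiopanos, I. Panageas, G. Piliouras. Multiplicative weights update with constant step-size in congestion games: convergence, limit cycles and chaos. *NeurIPS*, 2017.

## Appendix A. Examples of regular regularizers

**Shannon entropy.** Here $\Psi(x)=\log\frac{1-x}x$. As $x\to0$, we have $\Psi'\Psi'''/(\Psi'')^2\to2$ and $\Psi\Psi''/(\Psi')^2\to\infty$. The order is $0$.

**Power singularities.** Consider the following regularizers.

| name | $r(x)$ | $\rho$ |
|---|---|---|
| Tsallis, $0<s<1$ | $\frac1{1-s}\big(1-x^s-(1-x)^s\big)$ | $1-s$ |
| Rényi, $0<s<1$ | $\frac1{s-1}\log\big(x^s+(1-x)^s\big)$ | $1-s$ |
| log-barrier | $-\log x-\log(1-x)$ | $1$ |
| power barrier, $s>0$ | $x^{-s}+(1-x)^{-s}$ | $1+s$ |

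In each case $x^\rho\Psi(x)$ is an analytic function of finitely many positive powers of $x$, with a positive value $C$ at $0$. So $\Psi$ and each of its derivatives are asymptotic to $Cx^{-\rho}$ and its corresponding derivative. This gives (R2) and (R3). It also gives (R1), since $\Psi'\Psi'''/(\Psi'')^2\to(\rho+2)/(\rho+1)<3$.

**Exponential barrier.** For $r(x)=e^{1/x}+e^{1/(1-x)}$ we have $\Psi^{(j)}(x)\sim(-1)^jx^{-2j-2}e^{1/x}$. Both $\Psi'\Psi'''/(\Psi'')^2$ and $\Psi\Psi''/(\Psi')^2$ tend to $1$. The regularizer is regular, of infinite order.
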